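# A rate-optimal plug-and-play posterior sampler for mixing partially observed Markov models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian inference for a partially observed Markov process needs only a simulator of the latent dynamics, but standard methods spend of order $N^2$ simulator calls per posterior draw for $N$ observations. Nguyen and Ionides (2017) suggested that derivative estimates obtained by perturbing the parameters might make such methods more efficient. We determine how much any method can gain. Our models have transition and measurement densities bounded above and below, a parameter of fixed dimension, and a log likelihood lying between two quadratics. The simulator may vary with time and uses fresh randomness at every call. Suppose that the observations are informative about the latent state, $N$ is large and $\varepsilon$ is small. Then the minimax expected number of calls for one draw within total variation distance $\varepsilon$ of the posterior is of order $\min\{N^2,N^{s/(s-1)}\varepsilon^{-2/(s-1)}\}$ for models of smoothness $s>1$ in the parameter. For analytic models it is of order $\min\{N^2,N\log^2(N/\varepsilon)\}$. The upper and lower bounds match up to constants. They include $\varepsilon=0$, for which we construct an exact sampler of quadratic cost. The lower bound also shows that every subquadratic method must simulate at parameter values far outside the bulk of the posterior.

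**Keywords** Plug-and-play inference; Parameter perturbation; Sequential Monte Carlo; Perfect simulation; Bernoulli factory; Oracle complexity

## 1 Introduction

Many partially observed Markov process (POMP) models are specified by a program that simulates the latent dynamics, with no usable formula for the transition density. Methods that need only this simulator and the measurement density are called plug-and-play (Bretó et al. 2009). The main Bayesian examples are particle Markov chain Monte Carlo (PMCMC; Andrieu et al. 2010) and SMC² (Chopin et al. 2013). They rely on a log likelihood estimate of bounded variance (Doucet et al. 2015; Sherlock et al. 2015). For $N$ observations this takes of order $N$ particles, and hence of order $N^2$ simulator calls. Jacob (2015) identified this growth, and the resulting absence of exact online methods, as a basic limitation of the subject. These analyses concern particular algorithms, and they leave open whether the quadratic cost is necessary.

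Frequentist plug-and-play methods proceed differently. They perturb the parameters and infer the local shape of the likelihood from the response of a filter or smoother (Ionides et al. 2006; Doucet et al. 2013). Nguyen and Ionides (2017) built a second-order algorithm in this way, and closed by proposing that their derivative estimates be used to improve PMCMC. Gradient and Hessian proposals for PMCMC have been studied by Dahlin et al. (2015) and Nemeth et al. (2016). Behind the proposal lies a more general question: how much simulation can parameter perturbation, or any other plug-and-play device, save in Bayesian inference?

We answer this question, up to constants, for strongly mixing and possibly time-varying models with a well-identified parameter of fixed dimension. There are three contributions.

First, we prove a lower bound that holds at each model whose observations are informative about the latent state, for every algorithm that is valid on a surrounding class of models. Exact sampling costs order $N^2$, however smooth the class. A cheaper approximate sampler must perturb the parameter by many posterior standard deviations.

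Second, we construct an exact posterior sampler of expected cost $O(N^2)$. It needs no starting value and no smoothness.

Third, we construct a perturbed version that attains the lower bound at every small error level. For analytic models it achieves any polynomially small error with $O(N\log^2N)$ calls.

The closest predecessor of the exact sampler is due to Lee et al. (2014). They combined conditional particle filters with Bernoulli factories to draw a latent path at a fixed parameter, given a lower bound on a regeneration probability. Bernoulli factories have also been used to sample from noisily evaluated targets by Dughmi et al. (2017), Gonçalves et al. (2017) and Chen et al. (2026). At a fixed error level, our exponent $s/(s-1)$ corresponds to the rate of Polyak and Tsybakov (1990) for derivative-free optimization, and we borrow their idea of a higher-order kernel. Lower bounds in a similar spirit are known for MCMC with subsampled data (Johndrow et al. 2020; Zhang et al. 2020). To our knowledge, neither a quadratic lower bound for all plug-and-play samplers nor the trade-off between cost and accuracy was previously known. Correlated pseudo-marginal methods (Deligiannidis et al. 2018) control the random numbers inside the simulator, and so lie outside our framework.

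Section 2 defines the computational problem. Section 3 gives the assumptions and the lower bound, and Sect. 4 gives the algorithm and the upper bounds. Section 5 treats a toy model and the consequences for PMCMC, and Sect. 6 discusses limitations. The theorems are proved in the appendix.

## 2 Notation and problem definition

The parameter $\theta$ lies in $\Theta=[-1,1]^d$ and has prior density $\pi_0$. The latent Markov chain takes values in a standard Borel space $\mathcal X$, equipped with a probability measure $\nu$. It starts at a fixed point $x_0$ and has transition densities $f_n(x'\mid x;\theta)$ with respect to $\nu$, for $1\le n\le N$. A random initial state can be absorbed into $f_1$. The data $y^*_{1:N}$ are fixed, and $g_n(x;\theta)$ denotes the measurement density of $y_n^*$ given $X_n=x$. All these functions are jointly measurable. The log likelihood and the posterior are

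$$
\ell(\theta)=\log\int\prod_{n=1}^N f_n(x_n\mid x_{n-1};\theta)\,g_n(x_n;\theta)\,\nu(dx_n),
\qquad \pi(d\theta)\propto\pi_0(\theta)e^{\ell(\theta)}d\theta .
$$

We write $|\cdot|$ for the Euclidean norm. We also write $\|\theta\|=\sqrt N\,|\theta|$, which measures distance on the scale of the posterior.

An *algorithm* knows everything except $f=(f_1,\dots,f_N)$. It learns about $f$ through *calls*: it submits a triple $(n,x,\theta)$ and receives a fresh draw from $f_n(\cdot\mid x;\theta)$. It may randomize, choose its calls adaptively, and decide when to stop. Its *cost* $T$ is the number of calls.

An algorithm is *$\varepsilon$-accurate* on a class of models if, for every $f$ in the class, it stops almost surely and the law of its output is within total variation distance $\varepsilon$ of $\pi$. This law includes the randomness of the simulator. We seek the smallest worst-case expected cost of an $\varepsilon$-accurate algorithm.

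## 3 Perturbed parameters and a lower bound

The following conditions involve a known constant $K\ge2$.

**Assumption 1**

The functions $f_n$, $g_n$ and $\pi_0$ take values in $[1/K,K]$.

**Assumption 2**

There is a point $\hat\theta$ in $\Theta'=[-1+1/K,\,1-1/K]^d$ such that, for all $\theta\in\Theta$,

$$
-K-K\|\theta-\hat\theta\|^2\le\ell(\theta)-\ell(\hat\theta)\le K-\|\theta-\hat\theta\|^2/K .
$$

**Assumption 3**

The maps $\theta\mapsto f_n(x'\mid x;\theta)$ and $\theta\mapsto g_n(x;\theta)$ have smoothness $s$, for all $n,x,x'$, in one of the following senses.

1. For $1<s<\infty$, their $C^s$ norms are at most $K$. That is, $K$ bounds the derivatives up to order $\lceil s\rceil-1$, and the Hölder constants of exponent $s-\lceil s\rceil+1$ of the highest ones.
2. In the analytic case, written $s=\omega$, they extend holomorphically to the complex $1/K$-neighborhood of $\Theta$, with modulus at most $K$.

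**Assumption 4**

With $\hat\theta$ as in Assumption 2, $\sum_{n=1}^N\operatorname{Var}_\nu\{g_n(\cdot\,;\hat\theta)\}\ge N/K$.

Assumption 1 is a strong mixing condition like Assumption 8 of Nguyen and Ionides (2017), although we also bound $g_n$ below pointwise. Assumption 2 describes the shape that classical likelihood theory gives for an identifiable model with nonsingular information (Douc et al. 2004). The algorithm is not told $\hat\theta$. Assumption 4 says that the observations depend on the latent state, and is used only for the lower bound. No smoothness in $x$ is required.

For given $g_{1:N}$ and $\pi_0$, let $\mathcal M(K,s)$ be the set of all $f$ for which Assumptions 1–3 hold. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(K,s,d)$, and they may change from line to line. Define

$$
\tau_*=\begin{cases}\max\{N^{-1/2},(\varepsilon/\sqrt N)^{1/(s-1)}\},&1<s<\infty,\\[2pt] \max\{N^{-1/2},1/\log(N/\varepsilon)\},&s=\omega,\end{cases}
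\qquad B(N,\varepsilon)=\frac{N}{\tau_*^2}, \tag{1}
$$

with $\tau_*=N^{-1/2}$ when $\varepsilon=0$.

**Theorem 1**

*There are $c,\varepsilon_0,N_0>0$, depending only on $(K,s,d)$, with the following properties. Let $N\ge N_0$ and $0\le\varepsilon\le\varepsilon_0$, and let $f\in\mathcal M(K,s)$ satisfy Assumption 4.*

*(a) If an algorithm is $\varepsilon$-accurate on $\mathcal M(2K,s)$ and makes its calls at parameter values $\theta^{(1)},\dots,\theta^{(T)}$, then*

$$
E_f\sum_{i=1}^T\min\{|\theta^{(i)}-\hat\theta|^2,\ \tau_*^2\}\ \ge\ cN. \tag{2}
$$

*In particular, $E_fT\ge cB(N,\varepsilon)$.*

*(b) If $\varepsilon>0$, there is a box $S\subset\Theta$ such that every algorithm estimating $\pi(S)$ with root mean square error at most $\varepsilon$ throughout $\mathcal M(2K,s)$ has $E_fT\ge cB(N,\varepsilon)/\varepsilon^2$.*

Proof—Given in the appendix.

Inequality (2) shows that perturbation is unavoidable. An algorithm that simulates only where $\|\theta-\hat\theta\|\le\rho$ has expected cost at least $cN^2/\rho^2$, even for analytic models and fixed $\varepsilon$. To do better than $N^2$, it must simulate at parameter values that the data reject.

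## 4 A posterior sampling algorithm

We first construct a sampler from two general ingredients, and then supply these ingredients in two ways.

A *paired estimator* of a number $Z>0$, with constant $H\ge1$, consists of two procedures. A *free run* returns an estimate $\hat Z>0$ and a label $X$. A *conditional run* takes a label $x$ and returns an estimate $\hat Z>0$; its expectation operator is written $E_x$. We require that, for some probability measure $\sigma$ and all $\varphi\ge0$,

$$
E[\hat Z\,\varphi(X,\hat Z)]=Z\int E_x[\varphi(x,\hat Z)]\,\sigma(dx). \tag{3}
$$

In particular, a free run is unbiased. We also require that $(\hat Z/Z)^\alpha$ have mean at most $H$ for $\alpha=\pm1,\pm2$, in a free run and in every conditional run.

**Assumption 5**

The following procedures are available, for some $B>0$, $k\ge0$ and a known $H\ge1$.

1. A *pilot*, of expected cost at most $B$, returns a point $\theta^\circ\in\Theta$ with $E\exp(12K\|\theta^\circ-\hat\theta\|^2)\le H$.
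2. For each possible $\theta^\circ$ there is a known set $D\subset\Theta$ containing $\{\theta\in\Theta:\|\theta-\theta^\circ\|\le1\}$. There is also a function $Z$ on $D$ such that $\log Z-\ell$ stays within 1 of a constant. Each $Z(\theta)$ has a paired estimator with constant $H$, whose runs have expected cost at most $B(1+\|\theta-\theta^\circ\|)^k$.

Algorithm 1 is a rejection sampler centered at the pilot value. An envelope computed from a pilot run would sometimes be too low, and this would destroy exactness. We therefore encode the height of the envelope in the unknown heads probability $p$ of a coin, defined in line 3. A poor pilot value makes $p$ small, which slows the algorithm but keeps the envelope valid.

> **Algorithm 1** Posterior sampling with an implicit envelope
>
> **Input:** the procedures of Assumption 5; the constant $A=2H^3e^{2K+2}$
>
> **Output:** a parameter value $\theta$
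>
> 1: run the pilot to get $\theta^\circ$; set $q(\theta)=\exp\{-\|\theta-\theta^\circ\|^2/(2K)\}$
>
> 2: let $\gamma$ be the estimate from a free run at $\theta^\circ$
>
> 3: define a coin, of heads probability $p$: get $\theta'$ from a new pilot and $\hat Z'$ from a new free run at $\theta^\circ$, set $Y=\hat Z'\exp(4K\|\theta'-\theta^\circ\|^2)$, and report heads with probability $\gamma/(\gamma+Y)$
>
> 4: draw $\theta$ from the density proportional to $\pi_0q$ on $D$
>
> 5: get $(\hat Z,X)$ from a free run at $\theta$; with probability $\gamma q(\theta)/\{\gamma q(\theta)+\hat Z\}$, go to line 4
>
> 6: define a coin, of heads probability $p_X$: get $\hat Z''$ from a conditional run at $\theta$ with label $X$, and report heads with probability $\gamma q(\theta)/\{\gamma q(\theta)+\hat Z''\}$
>
> 7: use these two coins to flip a coin of heads probability $p/(4Ap_X)$, as in Lemma 2; on heads return $\theta$, and otherwise go to line 4

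**Theorem 2**

*Under Assumptions 1, 2 and 5, Algorithm 1 stops almost surely. Given $\theta^\circ$, its output has density exactly proportional to $\pi_0Z$ on $D$. Its expected cost is at most $CB$, where $C$ depends only on $(K,d,H,k)$.*

Proof—Given in the appendix.

A bootstrap particle filter with $N$ particles, together with its conditional version, is a paired estimator of the likelihood. A grid search on successively finer scales provides the pilot.

**Theorem 3**

*There is an algorithm that, for every model satisfying Assumptions 1 and 2, returns an exact draw from $\pi$ at expected cost at most $CN^2$. Here $C$ depends only on $(K,d)$.*

Proof—Given in the appendix.

To reduce the cost, we perturb the parameter on a scale $\tau$ proportional to $\tau_*$. Split the data into $m$ blocks whose length $b$ is of order $\log(N/\varepsilon)$. Let $\hat\lambda_i(\theta)$ estimate the contribution of block $i$ to $\ell(\theta)$; it is constructed in Lemma 5.

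Let $V$ be a real even function on $\mathbb R^d$ whose Fourier transform is smooth, compactly supported, valued in $[0,1]$, and equal to 1 on the unit ball. This is a flat-top kernel (Politis and Romano 1999). It is a Schwartz function with integral 1, and all its higher moments vanish. Let $\kappa(w)\propto(1+|w|)^{-d-3}$ be the perturbation density. For a center $\theta^\circ\in\Theta'$ and for $|\theta-\theta^\circ|\le1/(2K)$, define coordinatewise

$$
\vartheta(t)=\theta^\circ+K^{-1}\sin t,\qquad t(\theta)=\arcsin\{K(\theta-\theta^\circ)\}.
$$

The sine keeps perturbed parameters inside $\Theta$. Draw a block $i$ uniformly and a perturbation $\zeta\sim\kappa$, and put

$$
W(\theta)=m\,\big\{\hat\lambda_i(\vartheta(\tau\zeta))-\hat\lambda_i(\theta^\circ)\big\}\,\frac{V(t(\theta)/\tau-\zeta)}{\kappa(\zeta)} . \tag{4}
$$

Differences of $W$ estimate differences of $\ell$ with small bias. A product of a Poisson number of factors built from them gives a paired estimator for Algorithm 1.

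**Theorem 4**

*For all $N\ge1$ and $0\le\varepsilon\le1/2$, there is an algorithm that is $\varepsilon$-accurate on $\mathcal M(K,s)$ and has expected cost at most $CB(N,\varepsilon)$ throughout that class.*

Proof—Given in the appendix.

Suppose that some member of $\mathcal M(K,s)$ satisfies Assumption 4, that $N\ge N_0$, and that $\varepsilon\le\varepsilon_0$. Theorems 1 and 4 then determine the minimax cost on $\mathcal M(2K,s)$ up to constants. Table 1 displays the result.

**Table 1** Order of the minimax expected cost of one posterior draw

| Smoothness | Cost | Cost equals $N^2$ when |
|---|---|---|
| $1<s\le2$ | $N^2$ | always |
| $2<s<\infty$ | $\min\{N^2,\ N^{s/(s-1)}\varepsilon^{-2/(s-1)}\}$ | $\varepsilon\le N^{1-s/2}$ |
| analytic | $\min\{N^2,\ N\log^2(N/\varepsilon)\}$ | $\varepsilon\le Ne^{-\sqrt N}$ |

## 5 Examples

### 5.1 Toy example: a three-state model

Let $\nu$ be uniform on $\{1,2,3\}$, let $d=1$, and let the prior be uniform. Whatever the previous state, let $f_n$ take the values $(1+\theta/2,\,1-\theta/2,\,1)$. An observation equals the state with probability $1/2$, and takes each other value with probability $1/4$. Suppose that the data consist of $N/2$ ones and $N/2$ twos. Then

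$$
\ell(\theta)=\tfrac N2\log\big(\tfrac19-\tfrac{\theta^2}{576}\big).
$$

Assumptions 1–4 hold for every $s$, with $\hat\theta=0$ and with $K$ independent of $N$. Thus even this model forces an exact general-purpose sampler to make order $N^2$ calls.

The proof of Theorem 1 alters $f_n$ in directions $\psi_n$, of which only the properties (6) are needed. Here we may take $\psi_n=(1/2,1/2,-1)$ for every $n$, and the derivative in (6) is then $N/8$. For these data, the lower bound therefore persists if the algorithm is told that the simulator does not vary with time.

### 5.2 Application to particle MCMC and online inference

PMCMC with proposals built from plug-and-play derivative estimates is an algorithm in the sense of Sect. 2. So are its variants that use delayed acceptance or emulators fitted to simulations. The next result limits all of them.

**Corollary 1**

*Let $N\ge N_0$, and let some member of $\mathcal M(K,s)$ satisfy Assumption 4. Suppose that, for every box $S$ and every sufficiently large budget $t$, a method estimates $\pi(S)$ with expected cost at most $t$ and mean square error at most $v/t$. Suppose that this holds uniformly over $S$ and $\mathcal M(2K,s)$. Then $v\ge cN^2$. The value $v=CN^2$ is attainable.*

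Proof—Apply Theorem 1(b) with $\varepsilon=\sqrt{v/t}$, where $t$ is so large that $\varepsilon\le\varepsilon_0$ and $B(N,\varepsilon)=N^2$. This gives $t\ge cN^2t/v$. For the last statement, average over independent draws from Theorem 3. ∎

In this uniform sense, better proposals can improve the constant in the long-run cost per effective sample, but cannot bring its order below $N^2$. A small bias changes the picture. With four bounded derivatives, the number of derivatives assumed by Nguyen and Ionides (2017), a draw of fixed accuracy costs order $N^{4/3}$.

Finally, $B(N,\varepsilon)/N\to\infty$ in every row of Table 1. Under the conditions of Theorem 1, no online algorithm can therefore remain $\varepsilon_0$-accurate with a bounded expected number of calls per observation.

## 6 Conclusion

For strongly mixing, well-identified POMP models with informative observations, the cost of plug-and-play posterior sampling is $N/\tau_*^2$. Here $\tau_*$ is the largest perturbation scale whose bias can be tolerated. For exact inference this scale shrinks to the width of the posterior, and the cost is that of a particle filter with $N$ particles. For approximate inference, perturbing the parameter is both necessary and sufficient for a saving.

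The results have limitations. Assumption 1 excludes many models used in practice, and our constants may grow rapidly with $K$ and $d$. Algorithm 1 is designed to establish the rate, and we have not tested it numerically. The lower bound assumes fresh randomness at each call and validity for time-varying simulators. It does not cover algorithms that control random seeds or evaluate transition densities. Nor does it cover algorithms that reuse simulations across time in a model known to be homogeneous and correctly specified. It does show that a subquadratic exact method must use some information beyond the class considered here.

## Appendix: Proofs

We use two standard facts. For fixed $\theta$, let $\beta_n(x)$ be the likelihood of $y^*_{n:N}$ given $X_n=x$. Then $\beta_N=g_N$ and

$$
\beta_n(x)=g_n(x)\int f_{n+1}(x'\mid x)\beta_{n+1}(x')\,\nu(dx').
$$

First, by Assumption 1, any two values of $\beta_n$ differ by a factor of at most $K^4$. Second, given the data, the latent chain is Markov with kernels $P_n(x,dx')\propto f_n(x'\mid x)\beta_n(x')\nu(dx')$, and

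$$
P_n(x,dx')\ge K^{-2}\beta_n(x')\nu(dx')/\nu(\beta_n). \tag{5}
$$

Both facts also apply to any interval of observations.

Expected costs are multiplied using Wald's argument. If each use of a subroutine has expected cost at most $C$ given the past, then its total expected cost is at most $C$ times the expected number of uses.

### Proof of Theorem 1

We begin with a regularity lemma. The use of complex perturbations follows Han and Marcus (2006). Consider sequences $h=(h_1,\dots,h_N)$ of bounded measurable complex functions on $\mathcal X^2$, with the supremum norm.

**Lemma 1**

*Suppose Assumption 1 and fix $\theta'\in\Theta$. On the open ball of radius $r=K^{-4}/32$ there is a holomorphic function $\Phi$, real for real $h$, with $|\Phi|\le N$ and*

$$
e^{\Phi(h)}=E_{\theta'}\Big[\prod_{n=1}^N\{1+h_n(X_{n-1},X_n)\}\ \Big|\ y^*_{1:N}\Big].
$$

*If Assumption 3 also holds, then $\ell$ has $C^s$ norm at most $CN$. For $s=\omega$, it extends holomorphically to a complex $c$-neighborhood of $\Theta$, with $|\ell|\le CN$.*

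Proof—Put $v_N=1$ and $v_{n-1}(x)=\int P_n(x,dx')\{1+h_n(x,x')\}v_n(x')$. The expectation in the statement is $v_0(x_0)$. Let $\eta=K^{-2}/4$. We show by backward induction that $v_n(x_0)\ne0$ and that the range of $w_n=v_n/v_n(x_0)$ has diameter at most $\eta$.

If this holds at $n$, then $|w_n-1|\le\eta$, and $v_{n-1}/v_n(x_0)$ differs from $P_nw_n$ by at most $2r$. By (5), the range of $v_{n-1}/v_n(x_0)$ has diameter at most $(1-4\eta)\eta+4r$. Its value $z_n$ at $x_0$ satisfies $|z_n-1|\le\eta+2r\le1/2$. Since $r=\eta^2/2$,

$$
(1-4\eta)\eta+4r\le\eta(1-\eta-2r),
$$

which completes the induction. Each $z_n$ is a ratio of continuous polynomials in $h$. Hence $\Phi=\sum_n\log z_n$, with principal logarithms, has the stated properties.

Now let $1+h_n(\theta)$ be the ratio of $f_ng_n$ at $\theta$ to its value at $\theta'$. By Assumption 3, $\theta\mapsto h(\theta)$ has smoothness $s$ with constant $C$, and $h(\theta)$ has norm at most $r/2$ for $|\theta-\theta'|\le c$. On this set, $\ell(\theta)=\ell(\theta')+\Phi(h(\theta))$. On the ball of radius $r/2$, Cauchy's estimates bound each derivative of $\Phi$ by a constant times $N$. The chain rule and the bound $|\ell(\theta')|\le N\log K$ complete the proof. ∎

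*A direction to which the likelihood is sensitive.* In this paragraph all quantities are evaluated at $\hat\theta$. Put

$$
\bar\beta_n=\beta_n/\nu(\beta_n),\qquad \sigma_n^2=\operatorname{Var}_\nu\bar\beta_n,\qquad \psi_n=(\bar\beta_n-1)/K^4 .
$$

Let $\ell(\theta,a)$ be the log likelihood when each $f_n(x'\mid x;\theta)$ is replaced by $f_n(x'\mid x;\theta)+a\psi_n(x')$. The density $\mu_n$ of $X_n$ given $y^*_{1:n-1}$ is at most $K$. Therefore

$$
\partial_a\ell(\hat\theta,0)=\sum_n\frac{\nu(\psi_n\bar\beta_n)}{\nu(\mu_n\bar\beta_n)}\ge K^{-5}\sum_n\sigma_n^2 .
$$

Let $m_n(x)=\int f_{n+1}(x'\mid x)\bar\beta_{n+1}(x')\nu(dx')$, with $m_N=1$ and $\sigma_{N+1}=0$. Then $m_n\in[1/K,K]$ and $|m_n-1|\le K\sigma_{n+1}$. Also $g_n=c_n\bar\beta_n/m_n$, where $c_n=\nu(g_nm_n)\le K^2$. It follows that

$$
\operatorname{Var}_\nu g_n\le\nu\{(g_n-c_n)^2\}\le2K^6(\sigma_n^2+K^2\sigma_{n+1}^2).
$$

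Assumption 4 now gives $\sum_n\sigma_n^2\ge cN$. We have found functions with

$$
|\psi_n|\le1,\qquad\nu(\psi_n)=0,\qquad\partial_a\ell(\hat\theta,0)\ge cN. \tag{6}
$$

Lemma 1 with $\theta'=\hat\theta$, together with Cauchy's estimates, gives

$$
|\partial_a\ell(\theta,a)-\partial_a\ell(\hat\theta,0)|\le CN(|\theta-\hat\theta|+|a|)
$$

on a neighborhood of $(\hat\theta,0)$ of fixed size. So for $N\ge N_0$,

$$
\partial_a\ell(\theta,a)\ge cN\qquad\text{whenever }\|\theta-\hat\theta\|\le\sqrt d\text{ and }|a|\le1/N. \tag{7}
$$

*An alternative model.* For $N^{-1/2}\le\tau\le1$ and $0<\delta\le\delta_0$, with $\delta_0$ a small constant, define

$$
a(\theta)=\frac{\delta\tau}{\sqrt N}\sin\frac{\theta_1-\hat\theta_1}{\tau},\qquad
\tilde f_n(x'\mid x;\theta)=f_n(x'\mid x;\theta)+a(\theta)\psi_n(x').
$$

Here $\theta_1$ is the first coordinate of $\theta$. The $\tilde f_n$ are transition densities with values in $[1/(2K),2K]$. Their log likelihood satisfies

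$$
|\tilde\ell(\theta)-\ell(\theta)|\le2KN|a(\theta)|\le2K\delta\|\theta-\hat\theta\| .
$$

Thus $\tilde f$ satisfies Assumptions 1 and 2 with constant $2K$.

Write $u=\sqrt N(\theta-\hat\theta)$. Let $S_\pm$ be the box on which $\pm u_1\in[1/2,1]$ and $|u_j|\le1$ for all $j$. Assumptions 1 and 2 give $\pi(S_\pm)\ge c$. On $S_\pm$ we have $\delta/(4N)\le\pm a(\theta)\le\delta/N$, so (7) gives $\pm(\tilde\ell-\ell)\ge c\delta$ there.

The posterior under $\tilde f$ is $d\tilde\pi=e^{\tilde\ell-\ell}d\pi/z$ for some $z>0$. If $z\le1$, then $\tilde\pi(S_+)\ge e^{c\delta}\pi(S_+)$. Otherwise $\tilde\pi(S_-)\le e^{-c\delta}\pi(S_-)$. Hence one of the two boxes, called $S$, satisfies

$$
|\tilde\pi(S)-\pi(S)|\ge c_1\delta, \tag{8}
$$

where $c_1$ does not depend on $\tau$ or $\delta$.

We may assume that $\varepsilon>0$. Indeed, an exact algorithm is $\varepsilon$-accurate for every $\varepsilon>0$, and $\tau_*=N^{-1/2}$ for small $\varepsilon$. Take $\delta=8\varepsilon/c_1$ and $\tau=C_1\tau_*$, with $C_1\ge1$. These values are admissible when $\varepsilon_0$ is small and $N_0$ is large.

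For finite $s$, the $C^s$ norm of $a$ is at most $C\delta\tau^{1-s}/\sqrt N\le CC_1^{1-s}$. This is at most 1 for large $C_1$. For $s=\omega$, on the complex $1/(2K)$-neighborhood of $\Theta$ we have $|a|\le\delta N^{-1/2}(N/\varepsilon)^{1/4}\le1$. In both cases $\tilde f\in\mathcal M(2K,s)$.

*The information in the calls.* For a call at $\theta$, the Kullback–Leibler divergence of $f_n$ from $\tilde f_n$ is at most

$$
\int\frac{(f_n-\tilde f_n)^2}{\tilde f_n}\,d\nu\le2Ka(\theta)^2\le\frac{C\varepsilon^2}{N}\min\{|\theta-\hat\theta|^2,\tau_*^2\}.
$$

Let $Q$ denote the left side of (2). Apply the chain rule for divergence to the algorithm's own randomness and its first $j$ calls, and let $j\to\infty$. The divergence between the laws of the output under $f$ and $\tilde f$ is at most $C\varepsilon^2Q/N$. By Pinsker's inequality, their total variation distance is at most $C\varepsilon\sqrt{Q/N}$.

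In case (a), (8) shows that this distance is at least $8\varepsilon-2\varepsilon$. Hence $Q\ge cN$.

In case (b), under each model the estimate is at distance less than $4\varepsilon$ from its target with probability at least $15/16$. The two targets are at least $8\varepsilon$ apart, so the total variation distance is at least $7/8$. Hence $Q\ge cN/\varepsilon^2$.

Both cost bounds follow from $Q\le\tau_*^2E_fT$. ∎

### Proof of Theorem 2

A *$p$-coin* is a repeatable experiment that gives heads with probability $p$. Given a $p$-coin and a $p'$-coin, choose one at random and flip it, and repeat until heads appears. The first coin produces this head with probability $p/(p+p')$, and the expected number of flips is $2/(p+p')$. We call this a *race* (Dughmi et al. 2017; Gonçalves et al. 2017).

We also use a special case of the theorem of Huber (2016). There is an algorithm that turns an $r$-coin into a $2r$-coin for every $r\le1/5$, with an expected number of flips bounded by an absolute constant.

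**Lemma 2**

*If $p'>0$ and $p\le Ap'$ for a known $A\ge1$, then a $p/(4Ap')$-coin can be flipped using an expected $O(1/p')$ flips of the two coins.*

Proof—Thin the first coin to probability $\tilde p=p/(4A)$. A race gives an $r$-coin with $r=\tilde p/(\tilde p+p')\le1/5$. Draw $j\ge1$ with probability $2^{-j}$, and report heads if $j$ flips of a $2r$-coin all give heads. The probability of this is $\sum_{j\ge1}r^j=\tilde p/p'$. ∎

The next lemma rests on an identity of the kind used by Bennett (1976) and Chib and Jeliazkov (2001) to estimate normalizing constants.

**Lemma 3**

*Take a paired estimator of $Z$ and a number $\gamma>0$, and put $p_x=E_x[\gamma/(\gamma+\hat Z)]$.*

*(a) We have $p_x\ge\gamma/(\gamma+HZ)$. Suppose that a $p$-coin satisfies $p\le Ap_x$ for all $x$, with $A\ge1$ known. Then a $pZ/(4A\gamma)$-coin can be flipped using an expected $O(1+Z/\gamma)$ runs and flips.*

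*(b) A $Z/(Z+\gamma)$-coin can be flipped using an expected $O(1+Z/\gamma)$ runs.*

*The implied constants depend only on $H$.*

Proof—The bound on $p_x$ is Jensen's inequality. For the rest of (a), make a free run, and report tails with probability $\gamma/(\gamma+\hat Z)$. Otherwise flip a $p/(4Ap_X)$-coin by Lemma 2, using one conditional run for each flip of the $p_X$-coin. By (3), the probability of heads is

$$
E\Big[\frac{\hat Z}{\hat Z+\gamma}\,\frac{p}{4Ap_X}\Big]
=Z\int\frac{p_x}{\gamma}\,\frac{p}{4Ap_x}\,\sigma(dx)=\frac{pZ}{4A\gamma}.
$$

The cost bound follows from Lemma 2 and the bound on $p_x$.

For (b), use free runs to form a coin with $p=E[\gamma/(\gamma+\hat Z)]$. Then

$$
\frac{\gamma}{\gamma+Z}\le p\le\min\Big\{1,\frac{H\gamma}{Z}\Big\}\le\frac{2H\gamma}{\gamma+Z}\le2H^2p_x .
$$

Take $A=2H^2$, and race the $pZ/(4A\gamma)$-coin against a $p/(4A)$-coin. The first wins with probability $Z/(Z+\gamma)$. The two heads probabilities sum to at least $1/(4A)$, so the race has bounded expected length. ∎

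To prove the theorem, condition on $\theta^\circ$ and $\gamma$. Put

$$
R=\|\theta^\circ-\hat\theta\|,\qquad Z^\circ=Z(\theta^\circ),\qquad \bar Z=Z^\circ e^{2K+2+2KR^2}.
$$

Assumption 2 and the inequality $\|\theta-\hat\theta\|^2\ge\|\theta-\theta^\circ\|^2/2-R^2$ give

$$
Z(\theta)\le Z^\circ\exp\{2+2K+KR^2-\|\theta-\hat\theta\|^2/K\}\le\bar Zq(\theta),\qquad\theta\in D. \tag{9}
$$

For the new pilot value $\theta'$ in line 3,

$$
R^2/2-\|\theta'-\hat\theta\|^2\le\|\theta'-\theta^\circ\|^2\le2R^2+2\|\theta'-\hat\theta\|^2 .
$$

Since $\theta'$ and $\hat Z'$ are independent, Assumption 5 yields

$$
E[1/Y]\le H^2e^{-2KR^2}/Z^\circ=H^2e^{2K+2}/\bar Z,\qquad EY\le He^{8KR^2}Z^\circ. \tag{10}
$$

Apply Lemma 3(a) at $\theta$, with $\gamma q(\theta)$ in place of $\gamma$. By (9), $p_x\ge H^{-1}\gamma/(\gamma+\bar Z)$. By (10),

$$
p\le\min\{1,\gamma E[1/Y]\}\le2H^2e^{2K+2}\frac{\gamma}{\gamma+\bar Z}\le Ap_x .
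$$

This holds for every value of $\theta^\circ$ and $\gamma$. Lines 5–7 therefore accept $\theta$ with probability exactly $pZ(\theta)/\{4A\gamma q(\theta)\}$. As $p$ does not depend on $\theta$, an accepted value has density proportional to $\pi_0Z$ on $D$.

It remains to bound the cost. The set $\{\theta\in\Theta:\|\theta-\theta^\circ\|\le1\}$ has volume at least $cN^{-d/2}$, and Assumption 2 gives $Z\ge ce^{-2KR^2}Z^\circ$ on it. Also $\int_D\pi_0q$ lies between $cN^{-d/2}$ and $CN^{-d/2}$. Jensen's inequality gives $p\ge\gamma/(\gamma+EY)$. So the expected number of proposals is

$$
\frac{4A\gamma\int_D\pi_0q}{p\int_D\pi_0Z}\le Ce^{10KR^2}(1+\gamma/Z^\circ).
$$

Under the proposal density, $(1+\|\theta-\theta^\circ\|)^k$ has bounded mean. By Lemma 3(a) and (9), each proposal therefore has expected cost at most

$$
CB(1+\bar Z/\gamma)\le CBe^{2KR^2}(1+Z^\circ/\gamma).
$$

Multiply these bounds. Given $\theta^\circ$, the mean of $(1+\gamma/Z^\circ)(1+Z^\circ/\gamma)$ is at most $2+2H$. Finally $Ee^{12KR^2}\le H$, and lines 1 and 2 have expected cost at most $2B$. The expected numbers of proposals, runs and flips are finite, so the algorithm stops almost surely. ∎

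### Proof of Theorem 3

Consider an interval of $n$ observations with likelihood $Z$, the chain being started at $x_0$ just before the interval. A free run is the bootstrap filter with $J$ particles and multinomial resampling. It returns the product $\hat Z$ of the average weights, and the ancestral path $X$ of a particle chosen according to the final weights. A conditional run holds one particle on the given path and generates the others as usual. Either run makes at most $nJ$ calls.

Andrieu et al. (2010) showed that weighting the law of a free run by $\hat Z/Z$ is equivalent to drawing a path from the smoothing distribution and then making a conditional run on that path. This is identity (3). The required moment bounds are of a known type (Andrieu et al. 2018), and we include a proof.

**Lemma 4**

*Under Assumption 1, for each real $\alpha$ there is a constant $C_\alpha$, depending only on $\alpha$ and $K$, such that $(\hat Z/Z)^\alpha$ has mean at most $\exp(C_\alpha n/J)$ in a free run and in every conditional run.*

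Proof—Number the times in the interval $1,\dots,n$. Let $\eta_j$ be the empirical measure of the particles at time $j$, and let $\phi_j$ be the mixture from which the unconstrained particles are drawn. Then $\phi_1(\beta_1)=Z$, and $\phi_j(\beta_j)=\eta_{j-1}(\beta_{j-1})/\eta_{j-1}(g_{j-1})$ for $j>1$. Telescoping gives

$$
\hat Z/Z=\prod_{j=1}^n(1+\xi_j),\qquad 1+\xi_j=\eta_j(\beta_j)/\phi_j(\beta_j)\in[K^{-4},K^4].
$$

Given the past, all particles but at most one are independent draws from $\phi_j$. So $\xi_j$ has conditional mean at most $K^4/J$ in absolute value, and conditional second moment at most $2K^8/J$. By Taylor's theorem, $(1+\xi_j)^\alpha$ has conditional mean at most $1+C_\alpha/J$. Iterating proves the lemma. ∎

With $n=J=N$, the second part of Assumption 5 holds for $D=\Theta$, $Z=e^\ell$, $k=0$ and $B\ge N^2$. We now construct the pilot. All distances in this construction are measured by $\|\cdot\|$.

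*The search.* Put $R_j=2^{2-j}\sqrt{dN}$, and use the levels $j\ge0$ for which $R_j\ge8K$. Let $G_j$ be a maximal $R_j/(8K)$-separated subset of $\Theta'$. Start at any point of $\Theta'$. At level $j$, estimate $\ell$ at the points of $G_j$ within $R_j$ of the current point, and move to one with the largest estimate. The number of these points is bounded in terms of $K$ and $d$. The final point is $\theta^\circ$.

Say that level $j$ *fails* if it starts within $R_j/2$ of $\hat\theta$ and ends farther than $R_j/4$ from $\hat\theta$. The initial point is within $R_0/2$ of $\hat\theta$. If no level fails, then $\|\theta^\circ-\hat\theta\|\le4K$. If the first failure is at level $j$, then $\|\theta^\circ-\hat\theta\|\le3R_j$.

Let $\theta_j^*$ be a point of $G_j$ nearest to $\hat\theta$. It is within $R_j/(8K)$ of $\hat\theta$. A failure at level $j$ requires some $\theta\in G_j$ with $R_j/4<\|\theta-\hat\theta\|\le3R_j/2$ to have an estimate at least as large as that of $\theta_j^*$. Call this event a *reversal*. The number of such points $\theta$ is bounded in terms of $K$ and $d$. For each of them, Assumption 2 gives

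$$
\ell(\theta_j^*)-\ell(\theta)\ge\frac{R_j^2}{16K}-\frac{R_j^2}{64K}-2K\ge\frac{R_j^2}{64K}. \tag{11}
$$

Suppose that each reversal at level $j$, jointly with no earlier failure, has probability at most $\exp(-110KR_j^2)$. Then

$$
E\exp(12K\|\theta^\circ-\hat\theta\|^2)\le e^{192K^3}+C\sum_je^{-2KR_j^2}\le H_0, \tag{12}
$$

where $H_0$ depends only on $(K,d)$.

*The estimates.* At level $j$, use the logarithms of independent free runs with $J=\lceil\Gamma N/R_j^2\rceil$ particles. By (11), Lemma 4 and Markov's inequality, a reversal has probability at most

$$
\exp\{-\alpha R_j^2/(64K)+(C_\alpha+C_{-\alpha})R_j^2/\Gamma\}
$$

for every $\alpha>0$. Choose first $\alpha$ and then $\Gamma$ so that this is at most $\exp(-110KR_j^2)$. Level $j$ costs at most $CN^2/R_j^2$, and these costs sum to at most $CN^2$.

Assumption 5 thus holds with $B=CN^2$, and Theorem 2 completes the proof. ∎

### Proof of Theorem 4

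Set

$$
\tau=c_0\tau_*,\qquad b=\lceil C_0\log(N/\varepsilon)\rceil,\qquad n_0=N/(b^2\tau^2).
$$

The small constant $c_0<1$ and the large constant $C_0$ are chosen below. If $\tau\le N^{-1/2}$, which includes the case $\varepsilon=0$, then $N^2\le CB(N,\varepsilon)$ and we use Theorem 3. We do the same when $N$ is below a constant.

We may thus assume that $N$ is large and that $\tau>N^{-1/2}$. Then $\tau_*$ is the second term of the maximum in (1). For finite $s$, this forces $\varepsilon\ge N^{1-s/2}$, so $b\le C\log N$, while $\tau\le N^{-1/(2s-2)}$. For $s=\omega$, the product $b\tau$ is bounded by definition. In both cases,

$$
b\tau\le C,\qquad b\le C\sqrt N,\qquad N\le Cn_0,\qquad \tau\le1/(4K). \tag{13}
$$

Split $\{1,\dots,N\}$ into consecutive blocks $I_1,\dots,I_m$ of length $b$, the last possibly shorter. Then $m\le2N/b$. Let $Z_I(\theta)$ be the likelihood of the observations in an interval $I$, with the chain started at $x_0$ just before $I$. Define

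$$
\lambda_1=\log Z_{I_1},\qquad\lambda_i=\log Z_{I_{i-1}\cup I_i}-\log Z_{I_{i-1}}\quad(i\ge2).
$$

This is an overlapping form of the split data likelihood of Rydén (1994). Each $\lambda_i$ is $Cb$-Lipschitz in $\theta$, because $\log f_n$ and $\log g_n$ are $C$-Lipschitz.

**Lemma 5**

*Uniformly in $\theta$, $|\sum_i\lambda_i-\ell|\le CNe^{-b/K^2}$. There are estimators $\hat\lambda_i(\theta)$, of expected cost at most $Cb^2$, such that*

$$
|\hat\lambda_i|\le Cb,\qquad|E\hat\lambda_i-\lambda_i|\le Ce^{-b},\qquad E(\hat\lambda_i-\lambda_i)^2\le C .
$$

*These constants depend only on $K$.*

Proof—Consider the likelihood of block $I_i$ as a function of the state at the end of $I_{i-1}$. Its values differ by a factor of at most $K^2$. Both $e^{\lambda_i}$ and the likelihood of block $I_i$ given all earlier data are averages of this function.

The first average uses the law of that state given the data in $I_{i-1}$ and the starting state $x_0$. The second uses a mixture of such laws over starting states. By (5), the two laws are within $(1-K^{-2})^b$ in total variation. So the logarithms of the averages differ by at most $Ce^{-b/K^2}$. Summing over $i$ gives the first claim.

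For the second claim, it suffices to estimate $\log Z$ for an interval of length at most $2b$. By Lemma 4, filters with $b$ particles give a paired estimator whose constant $H$ depends only on $K$. Let $\gamma$ be the result of a free run. Lemma 3(b) then provides an $r$-coin with $r=Z/(Z+\gamma)$.

We apply inverse binomial sampling (DeGroot 1959; van Opheusden et al. 2020). Let $M_0$ count the heads before the first tail. Using new flips, let $M_1$ count the tails before the first head. Write $\operatorname{har}(j)=\sum_{l=1}^j1/l$. Given $\gamma$,

$$
E\operatorname{har}(M_0)=\sum_{l\ge1}\frac{r^l}{l}=-\log(1-r),\qquad E\operatorname{har}(M_1)=-\log r,
$$

while $EM_0=Z/\gamma$ and $EM_1=\gamma/Z$. Hence $\log\gamma+\operatorname{har}(M_0)-\operatorname{har}(M_1)$ is unbiased for $\log Z$. Our estimator is this quantity with both counts capped at $\lceil e^b\rceil$.

The estimator is bounded by $Cb$, since $|\log\gamma|\le2b\log K$. The caps change its mean by at most $e^{-b}E(M_0+M_1)\le2He^{-b}$. Its mean square error is bounded, because $\operatorname{har}(j)^2\le2j$ and $\log^2x\le x+1/x$. The expected number of runs is at most

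$$
CE[(2+Z/\gamma+\gamma/Z)(1+Z/\gamma)]\le C,
$$

and each run makes at most $2b^2$ calls. ∎

One draw of the random function $W$ in (4) has expected cost at most $Cb^2$. Thus $n_0$ draws have expected cost at most $CB(N,\varepsilon)$.

**Lemma 6**

*Given $\delta>0$, the constants $c_0$ and $C_0$ can be chosen so that the following holds. Let $\theta^\circ\in\Theta'$, and let $\|\theta-\theta^\circ\|$ and $\|\theta'-\theta^\circ\|$ be at most $\rho$, where $\rho\le\sqrt N/(2K)$. Put $\Delta=W(\theta)-W(\theta')$ and $P=\{1+\rho/(\sqrt N\tau)\}^{d+3}$. Then*

$$
|E\Delta-\ell(\theta)+\ell(\theta')|\le\delta\varepsilon(1+\|\theta-\theta'\|), \tag{14}
$$

$$
|\Delta|\le\frac{CPn_0\|\theta-\theta'\|}{\sqrt N\tau},\qquad E\Delta^2\le CP^2n_0\|\theta-\theta'\|^2. \tag{15}
$$

*The constants in (15) may depend on $\delta$.*

Proof—Put $F(t)=\ell(\vartheta(t))$, $\bar F(t)=\sum_iE\hat\lambda_i(\vartheta(t))$ and $V_\tau(t)=\tau^{-d}V(t/\tau)$. From (4),

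$$
EW(\theta)=(V_\tau*\bar F)(t(\theta))-\bar F(0).
$$

Lemma 5 gives $|\bar F-F|\le CNe^{-b/K^2}$. Also $F(t(\theta))=\ell(\theta)$, and $|t(\theta)-t(\theta')|\le2K\|\theta-\theta'\|/\sqrt N$. The left side of (14) is therefore at most

$$
CNe^{-b/K^2}+CN^{-1/2}\|\theta-\theta'\|\,\sup|V_\tau*\nabla F-\nabla F|,
$$

with constants that do not involve $c_0$ or $C_0$. The first term is at most $\delta\varepsilon$ when $C_0$ is large.

For finite $s$, Lemma 1 shows that $\nabla F$ has $C^{s-1}$ norm at most $CN$. Taylor's theorem and the vanishing moments of $V$ then bound the supremum by

$$
CN\tau^{s-1}=Cc_0^{s-1}\sqrt N\,\varepsilon .
$$

For $s=\omega$, Lemma 1 shows that the periodic function $F$ is holomorphic and bounded by $CN$ on a strip of fixed width. Its Fourier coefficient at frequency $l\in\mathbb Z^d$ is thus at most $CNe^{-c|l|}$. Convolution with $V_\tau$ preserves the frequencies $|l|\le1/\tau$ and multiplies the others by numbers in $[0,1]$. So the supremum is at most

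$$
CNe^{-c/\tau}=CN(\varepsilon/N)^{c/c_0}.
$$

In either case, a small $c_0$ gives (14).

Since $V$ is a Schwartz function, $|\nabla V(z-w)|\le C(1+|z|)^{d+3}\kappa(w)$. Hence

$$
\frac{|V(t(\theta)/\tau-\zeta)-V(t(\theta')/\tau-\zeta)|}{\kappa(\zeta)}\le\frac{CP\|\theta-\theta'\|}{\sqrt N\tau}.
$$

The other factor in (4) is bounded by $Cmb\le CN\le Cn_0$. By Lemma 5 and the Lipschitz property of $\lambda_i$, its second moment is at most $Cm^2(1+b^2\tau^2E|\zeta|^2)$. By (13), this is at most $CN^2/b^2$. These bounds give (15). ∎

*Choice of constants.* Let $\rho_0=C_2\sqrt{\log(1/\varepsilon)}$. Choose $C_2$, depending only on $(K,d)$, so that

$$
\rho_0\ge1,\qquad H_0e^{-3K\rho_0^2}\le\varepsilon/4,\qquad\pi(\|\theta-\hat\theta\|>\rho_0/2)\le\varepsilon/4. \tag{16}
$$

This is possible because Assumptions 1 and 2 give $\pi$ a Gaussian tail in $\|\theta-\hat\theta\|$. Next take $\delta$ small, depending only on $(K,d)$. It must satisfy $\delta\varepsilon(1+\rho_0)\le1$ and two further conditions noted below. Then fix $c_0$ and $C_0$ by Lemma 6. By (13), $\rho_0\le CN^{1/4}$, so $\rho_0\le\sqrt N/(2K)$ for large $N$.

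*The pilot.* Run the search in the proof of Theorem 3. At the levels with $R_j\ge\sqrt N\tau$, use the same estimates as before. These levels cost at most $CN/\tau^2$ in total.

If further levels remain, let $\bar\theta$ be the point reached. Draw $\lceil\Gamma'n_0\rceil$ independent copies of $W$ centered at $\bar\theta$, and use their average as the estimate at all remaining levels. Every point examined at these levels is within $2\sqrt N\tau$ of $\bar\theta$, so the average is defined there.

Condition on $\bar\theta$, and suppose that there was no failure before it was reached. A reversal at a remaining level $j$ concerns a nonrandom pair $\theta_j^*,\theta\in G_j$. Both points are within $2\sqrt N\tau$ of $\bar\theta$, and they are within $2R_j$ of each other.

By (11) and (14), $\Delta=W(\theta_j^*)-W(\theta)$ has mean at least $R_j^2/(128K)$, provided that $\delta$ is small. By (15) and $R_j<\sqrt N\tau$, we have $|\Delta|\le Cn_0$ and $E\Delta^2\le Cn_0R_j^2$. Bernstein's inequality bounds the probability of the reversal by $\exp(-c\Gamma'R_j^2)$. For large $\Gamma'$, this is at most $\exp(-110KR_j^2)$.

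The derivation of (12) used only a union bound, so (12) holds although these levels share their simulations. The pilot has expected cost at most $CB(N,\varepsilon)$.

*The paired estimator.* Given the pilot value $\theta^\circ\in\Theta'$, center $W$ at $\theta^\circ$ and put $D=\{\theta:\|\theta-\theta^\circ\|\le\rho_0\}\subset\Theta$. For $\theta\in D$, let $\Delta=W(\theta)-W(\theta^\circ)$ and $Z(\theta)=\exp(E\Delta)$. By (14),

$$
\log Z(\theta)=\ell(\theta)-\ell(\theta^\circ)+e(\theta),\qquad|e(\theta)|\le\delta\varepsilon(1+\|\theta-\theta^\circ\|)\le1. \tag{17}
$$

By (15) and $\sqrt N\tau>1$, we can choose $n=Cn_0(1+\|\theta-\theta^\circ\|)^{2d+8}$ so that $|\Delta|\le n/2$ and $E\Delta^2\le n$.

A free run draws a Poisson($n$) number of independent copies $\Delta_l$, and returns

$$
\hat Z=\prod_l(1+\Delta_l/n)
$$

with a constant label. This is the Poisson estimator (Beskos et al. 2006). For $|\alpha|\le3$, Taylor's theorem gives

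$$
E\hat Z^\alpha=\exp\big(nE[(1+\Delta/n)^\alpha-1]\big)\le\exp(\alpha E\Delta+CE\Delta^2/n)\le e^CZ(\theta)^\alpha, \tag{18}
$$

and $E\hat Z=Z(\theta)$.

A conditional run draws a Poisson($2n$) number of copies and retains each with probability $(1+\Delta_l/n)/2$. It returns the same product over the retained copies. Similar thinning is used by Zhang et al. (2020). The retained copies form a Poisson process whose intensity at a point $w$ is $1+w/n$ times that of a free run. The law of this process therefore has density

$$
e^{-E\Delta}\prod_l(1+\Delta_l/n)=\hat Z/Z(\theta)
$$

with respect to the law of a free run. This proves (3). It also shows that the conditional moment of $\hat Z/Z(\theta)$ of order $\alpha$ equals the free moment of order $\alpha+1$. For $|\alpha|\le2$, this is bounded by (18).

Assumption 5 now holds with $B=CB(N,\varepsilon)$ and $k=2d+8$. Theorem 2 gives the cost bound.

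*Accuracy.* By Theorem 2 and (17), the law of the output given $\theta^\circ$ is proportional to $w\,d\pi$, where $w=\mathbf 1_D\exp\{e(\cdot)\}$. Its total variation distance from $\pi$ is at most $\int|w-1|\,d\pi$.

Let $R=\|\theta^\circ-\hat\theta\|$. If $R\le\rho_0/2$, then (16) and (17) give

$$
\int|w-1|\,d\pi\le\frac\varepsilon4+2\delta\varepsilon\int(1+R+\|\theta-\hat\theta\|)\,\pi(d\theta)\le\frac\varepsilon4+C_3\delta\varepsilon(1+R),
$$

where $C_3$ depends only on $(K,d)$. By (12) and (16), the event $R>\rho_0/2$ has probability at most $\varepsilon/4$. By (12), $ER$ is bounded in terms of $(K,d)$. Averaging over the pilot bounds the total error by

$$
\varepsilon/2+C_3\delta\varepsilon(1+ER).
$$

This is at most $\varepsilon$ when $\delta$ is small. ∎
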